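# ON THE ACCURACY OF ROOT-DENSITY PENALIZED LIKELIHOOD ESTIMATORS AT PEAKS AND VALLEYS

Claude

*Autonomous unpublished manuscript*

Klonias (1984) introduced a class of maximum penalized likelihood estimators (MPLE) of the root of a density, indexed by translation invariant quadratic penalties, and proposed using the choice of penalty to resolve peaks and valleys. We determine, up to a power of $\log n$, how much can be gained in this way for univariate densities, nonrandom penalties and the integrated mean square error of the root. The estimators are nonlinear. Nevertheless no penalty in the class, however irregular, escapes the lower bound that linear estimators obey at a narrow peak or valley of unknown location. For roots supported on $[-1,1]$ whose $\ell$th derivative lies in a sufficiently large ball of $L_p$, $1\le p\le2$, the best rate in the class is $n^{-2\beta/(2\beta+1)}$, $\beta=\ell+1/2-1/p$, again up to a power of $\log n$. When $p<2$ this misses the minimax rate by a power of $n$. The lower bound does not follow from the penalty being quadratic: we construct a quadratic penalty without translation invariance whose MPLE beats it by a power of $n$ on one of the families of peaks used in the proof.

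*AMS subject classifications.* Primary 62G07; secondary 62G20, 62C20.

*Key words and phrases.* Maximum penalized likelihood, root density, lower bounds, spatial adaptation, reproducing kernel.

**1. Introduction.** Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbb R$, and write $v=f^{1/2}$. Good and Gaskins (1971) estimated $v$ by maximizing the log-likelihood less a Sobolev penalty, and DeMontricher, Tapia and Thompson (1975) proved that such estimators are well defined. Klonias (1984) allowed any penalty $\int|\tilde u|^2d\mu$, where $\tilde u(t)=\int e^{-itx}u(x)\,dx$ and $\mu$ has a density $m$.

Throughout, integrals and measures of sets in the variable $t$ are divided by $2\pi$. Let $\mathcal M$ be the class of all $\mu$ for which $\omega=1/m$ is even, positive a.e. and in $L_1\cap L_2$. Define the kernel $\kappa$ by $\tilde\kappa=\omega$, and set $\|q\|_\kappa^2=\int|\tilde q|^2/\omega$. The maximizer of

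$$2\sum\log q(X_i)-\|q\|_\kappa^2\quad\text{subject to } q(X_i)>0,\ i=1,\dots,n, \tag{1.1}$$

is unique and satisfies

$$q=\sum g_i\kappa(\cdot-X_i),\qquad g_i=1/q(X_i)>0,\qquad \|q\|_\kappa^2=n; \tag{1.2}$$

see Klonias (1984), Section 2. The MPLE of $v$ is $u=q/A$, where $A=\|q\|_2$. It does not change when $\mu$ is multiplied by a constant. We study the risk

$$R_n(\mu,v)=E\|u-v\|_2^2,$$

which Klonias bounded from above in his Remark 4.1. When $\kappa\ge0$, it is the squared Hellinger risk of the density estimator $u^2$.

A principal motive for so large a class was to lighten the penalty at peaks and valleys without knowing where they are. Klonias proposed penalties for this purpose and supported them by numerical examples. We ask what the best penalty can do.

Fix a continuous $v_0$ which is positive on $(-1,1)$ and zero elsewhere, with $\|v_0\|_2=1$. Fix a continuous $\psi\not\equiv0$ with $0\le\psi\le1$, vanishing outside $I=[-1/2,1/2]$. Divide $I$ into $N$ equal cells $I_j$ with centers $x_j$. For a nonzero height $\eta\in[-\frac12\min_Iv_0,\,1]$, let

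$$b_j(x)=\eta\psi(N(x-x_j)),\qquad v_j=\frac{v_0+b_j}{\|v_0+b_j\|_2},\quad j=1,\dots,N,\qquad \varepsilon^2=\frac{\eta^2}N. \tag{1.3}$$

Thus $v_j$ has an added peak ($\eta>0$) or valley ($\eta<0$) in the $j$th cell. A member of this finite family can be estimated with risk $O(n^{-1}\log N)$. We show that every $\mu\in\mathcal M$ has risk at least $\min(\varepsilon^2,N/n)$, divided by a power of $\log n$, at one of $v_0,\dots,v_N$. The only condition is that $N$ and $n\varepsilon^2$ exceed a power of $\log n$. The penalty may depend on $n,v_0,\psi,\eta$ and $N$, but not on the data.

For linear estimators this phenomenon and its proof by shifted bumps are classical; see Nemirovskii, Polyak and Tsybakov (1985), Donoho and Johnstone (1998) and, for densities, Donoho, Johnstone, Kerkyacharian and Picard (1996). Giordano, Ray and Schmidt-Hieber (2022) and Agapiou and Wang (2024) obtained lower bounds for arbitrary Gaussian priors in the white noise model, where the posterior mean is linear in the data. Later work on (1.1) has given upper bounds: Eggermont and LaRiccia (1999) treated the first penalty of Good and Gaskins, and Kozdoba, Perets and Mannor (2023) proved consistency for Sobolev penalties in all dimensions. We know of no earlier result that separates the whole class $\mathcal M$ from the minimax rate.

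The linear theory cannot simply be transferred, because the approximation $g_i\propto1/v(X_i)$ that underlies the upper bounds fails in parts of $\mathcal M$. For example, add to the normal kernel a sufficiently tall and narrow normal spike. The $g_i$ then become nearly equal, and $u$ is nearly a multiple of an ordinary kernel estimate of $f$. For kernels of both signs, a few of the $g_i$ may also be much larger than the rest.

Our argument starts from the assumption that the risk is small and deduces the form of most of the weights from it. Three ideas from elsewhere are used: leave-one-out analysis of convex $M$-estimators (El Karoui, Bean, Bickel, Lim and Yu, 2013), the observation that part of a kernel matrix can act as a multiple of the identity (El Karoui, 2010), and dimension counting for kernel methods (see, e.g., Kamath, Montasser and Srebro, 2020).

Section 2 contains two deterministic facts. The lemmas of Section 3 show that an accurate MPLE must damp all but a small set of frequencies. In Section 4 we prove that it then cannot reproduce the bumps (1.3), and we find the best exponent available in $\mathcal M$ over Sobolev classes. Section 5 shows that the lower bound fails without translation invariance.

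**2. On the stability of the estimators.** We first compare the solutions for two overlapping samples.

PROPOSITION 2.1. *Let $(q,g)$ and $(q',g')$ solve* (1.2) *for samples $(X_i)$ and $(X_i')$ which agree outside an index set $K$. Then*

$$\|q-q'\|_\kappa^2+\sum_{i\notin K}\frac{(g_i-g_i')^2}{g_ig_i'}+\sum_{i\in K}\{g_iq'(X_i)+g_i'q(X_i')\}=2|K|.$$

PROOF. By the reproducing property, $\|q-q'\|_\kappa^2=2n-\sum_i\{g_iq'(X_i)+g_i'q(X_i')\}$. For $i\notin K$ the summand equals $g_i/g_i'+g_i'/g_i$. □

PROPOSITION 2.2. *Let $\mathbf k=(k_{il})$ be a nonnegative definite matrix with constant diagonal $\nu>0$, indexed by the union of disjoint sets $Z_0,\dots,Z_N$. For all but at most $8\nu^{-2}\sum_{i\ne l}k_{il}^2$ values of $j\ge1$,*

$$h^T\mathbf kh\ge\frac\nu4\sum_{i\in Z_j}h_i^2\quad\text{for every $h$ supported on }Z_0\cup Z_j. \tag{2.1}$$

PROOF. Let $V$ be spanned by the eigenvectors with eigenvalues below $\nu/2$. Then $\dim V\le4\nu^{-2}\sum_{i\neq l}k_{il}^2$ and $h^T\mathbf kh\ge(\nu/2)\operatorname{dist}(h,V)^2$. Deleting the coordinates in $Z_0$ does not increase distances. Let $P$ be the projection onto the resulting image of $V$. For $h$ as in (2.1),

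$$\operatorname{dist}(h,V)^2\ge\Big(1-\sum_{i\in Z_j}P_{ii}\Big)\sum_{i\in Z_j}h_i^2.$$

Since $\operatorname{tr}P\le\dim V$, the sum $\sum_{i\in Z_j}P_{ii}$ exceeds $1/2$ for at most $2\dim V$ values of $j$. □

**3. Preliminary lemmas.** Let $v$ be any one of $v_0,\dots,v_N$, and let $f=v^2$. The letters $c,C$ denote positive constants depending only on $v_0$ and $\psi$. In particular $cv_0\le v\le Cv_0$.

We write $x\lesssim y$ if $x/y$ is at most $C$ times an absolute power of $\log n$. We also use a parameter $L$, a further power of $\log n$. The finitely many exponents hidden in $\lesssim$ do not depend on $L$, and we take the exponent of $L$ large enough that each bound $x\lesssim y/L$ gives $x=o(y)$. Throughout, $n$ is large. "With high probability" means with probability tending to one, uniformly in all parameters other than $v_0$ and $\psi$.

Normalize $\mu$ so that $\int_{-1}^1\omega=1/n$. For $\theta>0$ define a truncated kernel $k$ by $\tilde k=\min(\omega,\theta)$, and put

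$$k_x=k(\cdot-x),\quad \nu=k(0),\quad\gamma=(1+\nu)^{-1/2},\quad\sigma=\|k\|_2,\quad D=\sigma^2/\theta^2,\quad T=\{\omega>\theta\}.$$

Then $|T|\le D\le\nu/\theta$. Let $S$ be the Fourier multiplier with symbol $\tilde k/\omega$. Both $S$ and $1-S$ are contractions of $L_2$, the transform of $(1-S)\varphi$ vanishes off $T$, and

$$Sq=\sum g_ik_{X_i},\qquad \|S\varphi\|_2^2\le\theta\|S\varphi\|_k^2\le\theta\|\varphi\|_\kappa^2.$$

The four lemmas of this section assume:

A$_1$: $R_n(\mu,v)\le r$, where $n^{-1}\le r\le n^{-1/2}$.

A$_2$: $n\theta\gamma^2\le L^{-2}$ and $L^6nr\le D\le L^2n$.

Set $\rho^2=\min(D,n)/(nL)$. The assumptions give

$$L^4r\le\rho^2/L,\qquad n\gamma^4\sigma^2\le\rho^2/L,\qquad Ln\le D/\rho^2\le L^3n. \tag{3.1}$$

We need the following consequence of Lemma 1 of Oliveira (2010). Let $\xi_1,\dots,\xi_n$ be i.i.d. in a separable Hilbert space, with $\|\xi_1\|^2\le b$ and $E\langle\xi_1,\varphi\rangle^2\le b'\|\varphi\|^2$ for all $\varphi$. Then, with probability at least $1-n^{-2}$,

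$$\sup_{\|\varphi\|=1}\sum\langle\xi_i,\varphi\rangle^2=\sup_{\sum h_i^2=1}\Big\|\sum h_i\xi_i\Big\|^2\le C(nb'+b\log n). \tag{3.2}$$

Let $\sum^*$ denote a sum over those $i$ with $v_0(X_i)\ge\rho$. Call a sample *regular* if:

(a) $\|u-v\|_2\le1/L$ and $\sum|(v-Sv)(X_i)|\le Cn$;

(b) $\sum\varphi(X_i)^2\lesssim(n\theta+\nu)\|\varphi\|_k^2$ for all $\varphi$ in the reproducing kernel space of $k$;

(c) $\sum\varphi(X_i)^2\lesssim L^2n\|\varphi\|_2^2$ and $\sum^*\varphi(X_i)^2/f(X_i)\lesssim L^3n\|\varphi\|_2^2$ whenever $\tilde\varphi$ vanishes off $T$;

(d) $\|\sum^*h_ik_{X_i}\|_2^2\lesssim(\sigma^2/\rho^2)\sum^*f(X_i)h_i^2$ for all $h$.

Property (a) fails with probability at most $CL^2r$, by the Markov and Chebyshev inequalities. For (b) and (c), apply (3.2) to the evaluation functionals, whose squared norms are $\nu$ and $|T|$. For the starred sum, multiply the functional by $1\{v_0(X_i)\ge\rho\}/v(X_i)$. For (d), apply (3.2) to $k_{X_i}\in L_2$ with the same factor, so that $b'=\theta^2$ and $b=C\sigma^2/\rho^2$. Hence a sample is irregular with probability at most $CL^2r$.

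LEMMA 3.1. *For a regular sample, $A\le C$ and $A+\nu^{1/2}\gtrsim1$.*

PROOF. Put $G=\sum g_i$. Since $v$ and the sample are supported on $[-1,1]$, we have $|\tilde v(t)|\ge c$ and $|\tilde q(t)|\ge\omega(t)G\cos1$ for $|t|\le1$. By (a) and the Cauchy–Schwarz inequality,

$$\max\{cA,\ G/(2n)\}\le\int_{-1}^1|\tilde q|\le\min\{A,\ n^{-1/2}\|q\|_\kappa\}=\min\{A,1\}.$$

Thus $A\le C$ and $G\le2nA$. Next write $q=Sq+A(1-S)v+A(1-S)(u-v)$. Properties (a)–(c) and the inequality $n\theta\le(1+\nu)/L^2$ give

$$\sum q(X_i)\lesssim n(A+\nu^{1/2}+L^{-1}).$$

Since $n^2\le G\sum q(X_i)$, we get $A+\nu^{1/2}+L^{-1}\gtrsim1$. The term $L^{-1}$ can be dropped by the choice of $L$. □

Consequently one of two cases holds, and which one depends only on $\nu$:

*Case* I: $\nu\gtrsim1$, so that $\nu^{-1/2}\lesssim\gamma$.

*Case* II: $\nu\le1$, so that $\gamma\ge2^{-1/2}$, and $A\gtrsim1$ for every regular sample.

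LEMMA 3.2. *There is a nonrandom $\Lambda\lesssim1$ such that the set*

$$J=\{i:\ v_0(X_i)<\rho\ \text{ or }\ g_iv_0(X_i)>\Lambda\gamma\}$$

*satisfies $E|J|\lesssim n\rho^2$.*

PROOF. Let primes refer to the sample in which $X_1$ is replaced by an independent observation $X_0$. Let $\mathcal G$ be the event that both samples are regular, $u(X_0)\ge0$ and $u'(X_1)\ge v(X_1)/2$. Because

$$\int_{\{u<v/2\}}f\le4\|u-v\|_2^2, \tag{3.3}$$

we have $P(\mathcal G^c)\le CL^2r$. On $\mathcal G$, Proposition 2.1 gives

$$\|q-q'\|_\kappa^2+\sum_{i\ge2}\frac{(g_i-g_i')^2}{g_ig_i'}+\frac12A'g_1v(X_1)\le2. \tag{3.4}$$

In Case II it follows that $g_1v_0(X_1)\lesssim\gamma$.

In Case I, draw further observations $X_{n+1},\dots,X_{2n-1}$. Apply Proposition 2.2 to the matrix $k(X_i-X_l)$, with $Z_0=\{0,2,\dots,n\}$ and the other $n$ indices as singletons. By exchangeability, (2.1) fails for the singleton $\{1\}$ with probability at most $Cn\sigma^2/\nu^2\lesssim n\gamma^4\sigma^2$. When (2.1) and $\mathcal G$ both hold,

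$$\nu g_1^2/4\le\|S(q-q')\|_k^2\le2,$$

so again $g_1v_0(X_1)\lesssim\gamma$.

Finally $P(v_0(X_1)<\rho)\le C\rho^2$. By (3.1), $P(1\in J)\lesssim\rho^2$. □

Let $\Psi(y)=2/\{y+(y^2+4\nu)^{1/2}\}$, the positive solution $g$ of $1/g-\nu g=y$. Subtracting two such equations gives

$$|\Psi(y)-\Psi(y')|\le\Psi(y)\Psi(y')|y-y'|. \tag{3.5}$$

Set $\alpha=\lceil nA\rceil/n$ and $\bar g_i=\Psi(\alpha v(X_i))$. Since $\Psi(y)\le\min(1/y,\nu^{-1/2})$ for $y>0$, a regular sample has $\bar g_iv(X_i)\lesssim\gamma$ in both cases. The next lemma is the main step of the argument.

LEMMA 3.3. *With high probability,*

$$\sum_{i\notin J}f(X_i)(g_i-\bar g_i)^2\lesssim n\gamma^2\rho^2/L.$$

*The same holds if $J$ is defined with $2\Lambda$ in place of $\Lambda$.*

PROOF. The proof applies to either threshold. Let $\Omega$ be the event, of high probability, that the sample is regular and $\|u-v\|_2^2\le Lr$. We have $g_i=\Psi(q(X_i)-\nu g_i)$. So on $\Omega$, for $i\notin J$, (3.5) gives

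$$f(X_i)(g_i-\bar g_i)^2\lesssim\gamma^2\min\Big\{1,\frac{\gamma^2(q(X_i)-\nu g_i-\alpha v(X_i))^2}{f(X_i)}\Big\}.$$

Decompose

$$q(X_i)-\nu g_i-\alpha v(X_i)=A\{(1-S)(u-v)\}(X_i)+(A-\alpha)v(X_i)+\delta_i,$$

where $\delta_i=(Sq-ASv)(X_i)-\nu g_i$. By (c), the squares of the first two terms, divided by $f(X_i)$ and summed over $i\notin J$, are $\lesssim L^4nr\le n\rho^2/L$. Also $P(\mathcal G^c)\lesssim\rho^2/L$. By symmetry and Markov's inequality, it remains to prove

$$E\big[\gamma^2\delta_1^2/f(X_1);\ \Omega\cap\mathcal G\cap\{1\notin J\}\big]\lesssim\rho^2/L. \tag{3.6}$$

We work on the event in (3.6). We repeatedly use the fact that, for a random function $\varphi$ independent of $X_1$,

$$E\{\varphi(X_1)^2/f(X_1)\}\le E\|\varphi\|_2^2. \tag{3.7}$$

Put $\Delta=S(q-q')$. By (3.4), $\|\Delta\|_2^2\le2\theta$. Moreover,

$$\delta_1=A'\{S(u'-v)\}(X_1)+(A'-A)(Sv)(X_1)+\{\Delta(X_1)-\nu g_1\}. \tag{3.8}$$

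The triangle inequality gives

$$|A-A'|\,\|Sv\|_2\le C\{(Lr)^{1/2}+\|u'-v\|_2+\theta^{1/2}\},$$

and the right side is independent of $X_1$. By (3.7), the first two terms of (3.8) therefore contribute at most $C(Lr+\gamma^2\theta)\lesssim\rho^2/L$ to (3.6).

For the third term, let $\Pi$ be the projection in $L_2$ onto the span of the $k_{X_i}$, $i\in J'\cup\{0\}$. Let $p(x)$ be the sum of the squares of an orthonormal basis of that span. Then $\Pi$ is independent of $X_1$, $\int p\le|J'|+1$, and $(\Pi\varphi)(x)^2\le p(x)\|\varphi\|_2^2$. Expanding $(1-\Pi)\Delta$ in translates of $k$ gives

$$\Delta(X_1)-\nu g_1=(\Pi\Delta)(X_1)-g_1(\Pi k_{X_1})(X_1)+\sum_{i\ge2,\ i\notin J'}(g_i-g_i')\{(1-\Pi)k_{X_i}\}(X_1).$$

Here $g_1\lesssim\gamma/\rho$. Also (3.4) implies $g_i\le4g_i'$ for $i\ge2$, and hence $\sum_{i\ge2}(g_i/g_i'-1)^2\le8$. By the Cauchy–Schwarz inequality,

$$\{\Delta(X_1)-\nu g_1\}^2\lesssim\Big(\theta+\frac{\gamma^2\sigma^2}{\rho^2}\Big)p(X_1)+\gamma^2\sum_{i\ge2}\frac{\{(1-\Pi)k_{X_i}\}(X_1)^2}{f(X_i)}.$$

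Now use (3.7), Lemma 3.2, and the bounds $\|(1-\Pi)k_{X_i}\|_2\le\sigma$ and $E\{1/f(X_i)\}=2$. The contribution to (3.6) is $\lesssim n\theta\gamma^2\rho^2+n\gamma^4\sigma^2\lesssim\rho^2/L$. □

The weights $\bar g_i$ leave sampling noise in $Sq$, and a few exceptional weights cannot cancel it.

LEMMA 3.4. *With high probability, the squared $L_2$ distance from $\sum_i\bar g_ik_{X_i}$ to the span of $Sv$ and the $k_{X_i}$, $i\in J$, is at least $cn\gamma^2\sigma^2$.*

PROOF. With high probability $\alpha\le C$ and $|J|\le d_0$, for a nonrandom $d_0\lesssim\min(D,n)/L$. We prove the bound simultaneously for the $O(n)$ possible values of $\alpha$ and all index sets of size at most $d_0$.

Generate $X_i$ by using an independent random sign $s_i$ to select one of two independent observations $Y_i^+,Y_i^-$. Fix $\alpha$, and put

$$y(x)=\Psi(\alpha v(x))k_x,\qquad w=(\alpha+\nu^{1/2})^{-1}\ge c\gamma.$$

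On $I$ we have $cw\le\Psi(\alpha v)\le Cw$. Let $\xi_i=\{y(Y_i^+)-y(Y_i^-)\}/2$ if both observations lie in $I$, and $\xi_i=0$ otherwise. Then

$$\|\xi_i\|_2^2\le Cw^2\sigma^2,\qquad E\langle\xi_i,\varphi\rangle^2\le Cw^2\theta^2\|\varphi\|_2^2.$$

The conditional mean of $y(Y_i^+)$ given $Y_i^+\in I$ has norm at most $Cw\theta$. Since $D\to\infty$, it follows that $E\|\xi_i\|_2^2\ge cw^2\sigma^2$. Let $\tau^2$ denote the left side of (3.2). By Hoeffding's inequality and (3.2), with probability at least $1-2n^{-2}$,

$$V:=\sum\|\xi_i\|_2^2\ge cnw^2\sigma^2,\qquad\tau^2\lesssim w^2\theta^2(n+D)\lesssim V/\min(D,n).$$

Condition on such $Y$'s, and on the signs of the pairs not contained in $I$. Then $\sum y(X_i)$ is a fixed function plus $\sum s_i\xi_i$. Fix at most $d_0$ of the $2n$ observations. Let $F$ be the distance from $\sum y(X_i)$ to the span of $Sv$ and the corresponding translates of $k$. As a function of the signs, $F$ is convex and $\tau$-Lipschitz, and

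$$EF^2\ge V-(d_0+1)\tau^2\ge V/2.$$

For such a function, Talagrand's (1996) inequality states that $P(|F-\operatorname{med}F|\ge x)\le4\exp\{-x^2/(16\tau^2)\}$. Hence $\operatorname{med}F\ge V^{1/2}/2$, and

$$P(F\le V^{1/2}/4)\le4\exp\{-V/(256\tau^2)\}.$$

This can be summed over the at most $Cn(2n+1)^{d_0}$ choices, because $V/\tau^2\gtrsim\min(D,n)\ge L^6$. □

COROLLARY 3.1. *Assume only* A$_1$, *and choose $\theta$ so that $D=L^6nr$. Then* A$_2$ *holds, and with high probability*

$$n\gamma^2\sigma^2\le CA^2Lr,\qquad n\gamma\theta\le CAL^{-5/2}. \tag{3.9}$$

PROOF. First let $\theta$ be any value satisfying A$_2$. By (d) and Lemma 3.3, with high probability

$$\Big\|\sum_{i\in\Gamma}(g_i-\bar g_i)k_{X_i}\Big\|_2^2\lesssim n\gamma^2\sigma^2/L\quad\text{for every $\Gamma$ disjoint from }J. \tag{3.10}$$

On $\Omega$ we also have $\|Sq-ASv\|_2^2\le A^2Lr$. Comparison with Lemma 3.4 gives the first inequality in (3.9). Multiplying it by $n/D$ gives the second. As $A\le C$ and $\gamma\le1$, we have shown that A$_2$ implies the nonrandom bound $n\theta\gamma^2\le CL^{-5/2}$.

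As $\theta$ increases, $D$ decreases continuously from $\infty$ to $0$, so the stated choice is possible. Suppose that $n\theta\gamma^2>L^{-2}$ for this choice. By continuity, a smaller $\theta$ has $n\theta\gamma^2=L^{-2}$. For that value $L^6nr\le D\le\nu/\theta\le L^2n$, so A$_2$ holds. This contradicts the bound just proved. □

**4. On the best rates attainable in the class.** We now prove the lower bound at peaks and valleys.

THEOREM 4.1. *There is an absolute constant $a$ with the following property. In the setting of* (1.3), *suppose that $n\ge n_0(v_0,\psi)$ and $\min(n\varepsilon^2,N)\ge(\log n)^a$. Then, for every nonrandom $\mu\in\mathcal M$,*

$$\max_{0\le j\le N}R_n(\mu,v_j)\ge(\log n)^{-a}\min(\varepsilon^2,N/n).$$

PROOF. Let $L^7=(\log n)^a$ and $r=L^{-7}\min(\varepsilon^2,N/n)$. Suppose that all $N+1$ risks are at most $r$. Then A$_1$ holds for every $v_j$. Choose $\theta$ as in Corollary 3.1, and put $M=n|\eta|/N$. We have

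$$D\le N/L,\qquad n\rho^2\le N/L^2,\qquad Nr\le1,\qquad L^7\le M\le n/N.$$

We shall construct, from a sample from $v_0^2$ alone, a space of small dimension that approximates most of the bumps.

*Step* 1: *coupling.* Write $f_j=v_j^2$ and $\chi_j=1+N1_{I_j}$. From (1.3),

$$|f_j-f_0|\le C(|\eta|/N)\chi_jf_0,\qquad c|\eta|/N\le\pi_j:=\tfrac12\|f_j-f_0\|_1\le C|\eta|/N.$$

Draw $(X_i^0)$ from $f_0$. Independently for each $i$ and each $j\ge1$, retain $X_i^0$ with probability $\min\{1,(f_j/f_0)(X_i^0)\}$, and otherwise replace it by a draw from $(f_j-f_0)_+/\pi_j$. This gives a sample $(X_i^j)$ from $f_j$. Let $K_j$ be the set of replaced indices. The inserted points and the removed points both have densities at most $C\chi_jf_0$.

Superscripts indicate the sample used. Define $J^0$ with threshold $\Lambda$ and $J^j$ with threshold $2\Lambda$. Now let $j$ be uniform on $\{1,\dots,N\}$ and independent of the samples, and note that $\chi_j(x)$ has average at most 2. With high probability, samples $0$ and $j$ satisfy $\Omega$ and the conclusions of Section 3, $\max_l|K_l|\le CM$, and the following hold.

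(i) $K_j\cap J^0=\emptyset$. Indeed, the probability of failure is at most $CE|J^0|/N=o(1)$.

(ii) At each inserted point, $v_0\ge\rho$ and $u^0\ge v_0/2$. By (3.3), the probability that this fails while $|K_j|\le CM$ is at most $CM(\rho^2+r)=o(1)$.

(iii) $\sum_{i\in K_j}g_i^0\,q^j(X_i^0)_-\lesssim M$, where $x_-=\max(-x,0)$.

To verify (iii), note that (i) gives $g_i^0\lesssim1/v_0(X_i^0)$ on $K_j$, and that $A^j\le C$. Given $j$, $K_j$ and sample $j$, the removed points have density at most $CNf_0$. The conditional mean of $u^j(X_i^0)_-/v_0(X_i^0)$ is therefore at most

$$CN\int v_j\,(u^j)_-\le CN\|u^j-v_j\|_2^2.$$

Since $Nr\le1$, Markov's inequality gives (iii).

*Step* 2: *the exceptional weights created by a bump.* By Proposition 2.1, (ii) and (iii),

$$\|q^j-q^0\|_\kappa^2+\sum_{i\notin K_j}\frac{(g_i^j-g_i^0)^2}{g_i^jg_i^0}+A^0\sum_{i\in K_j}g_i^jv_0(X_i^j)\lesssim M. \tag{4.1}$$

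Let $K=K_j\cup(J^j\setminus J^0)$. We claim that, with high probability,

$$|K|\lesssim M,\qquad\sum_{i\in K}g_i^jv_0(X_i^j)\lesssim\gamma M. \tag{4.2}$$

For $i\in K\setminus K_j$ we have $g_i^jv_0(X_i^j)>2\Lambda\gamma\ge2g_i^0v_0(X_i^j)$. The corresponding summand in (4.1) is then at least $g_i^jv_0(X_i^j)/(4\Lambda\gamma)\ge1/2$. This proves (4.2) for these indices. In Case II, the last sum in (4.1) handles the indices in $K_j$.

In Case I, apply Proposition 2.2 to the kernel $k$, with $Z_0$ the original sample and $Z_l$ the points inserted in sample $l$. When $\max_l|K_l|\le CM$, there are at most $Cn$ inserted points. They are conditionally independent, and their densities sum to at most $Cn$. On this event the sum of squared off-diagonal entries thus has expectation at most $Cn^2\sigma^2$. So (2.1) fails for our random $j$ with probability at most $o(1)+Cn^2\sigma^2/(\nu^2N)$, which is $o(1)$ by (3.1). When it holds, (4.1) gives $\nu\sum_{i\in K_j}(g_i^j)^2\lesssim M$. The Cauchy–Schwarz inequality completes (4.2).

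*Step* 3: *an approximating space.* Let $B=[-N,N]\setminus T$, so that $\omega=\tilde k\le\theta$ on $B$ and $|B|\ge N/4$. For $|t|\le N$ we have $|\tilde b_j(t)|\ge\cos(1/2)|\eta|N^{-1}\int\psi$. Hence

$$\int_B|\tilde b_j|^2\ge4c_1\varepsilon^2, \tag{4.3}$$

where $c_1\in(0,1)$ depends only on $\psi$. Put $c_0=c_1/20$, $d=\lceil8c_0N\rceil$ and $I^*=[-1+c_0,1-c_0]$. Let $\Gamma_0=\{i\notin J^0:X_i^0\in I^*\}$. Let $U\subset L_2(B)$ be the complex span of $\tilde v_0$ and the functions

$$\omega(t)e^{-itX_i^0}\quad(i\in J^0),\qquad\omega(t)t^le^{\pm it}\quad(0\le l<d),$$

$$\omega(t)\sum_{i\in\Gamma_0}v_0(X_i^0)^le^{-itX_i^0}\quad(0\le l\le(\log n)^2).$$

This space does not depend on $j$, and $\dim U\le16c_0N+o(N)<c_1N$ with high probability.

We show that $\tilde q^j=\omega\sum g_i^je^{-itX_i^j}$ is close to $U$. Call a signed measure *negligible* if its total variation is $\lesssim\gamma M$. By (3.9), $\omega$ times the transform of such a measure has $L_2(B)$ norm

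$$\lesssim\theta N^{1/2}\gamma M=n\gamma\theta\varepsilon\lesssim A^jL^{-5/2}\varepsilon. \tag{4.4}$$

The terms with $i\in J^0$ belong to $U$, by (i).

The terms with $i\notin J^0$ and $X_i^j\notin I^*$ have total weight $\lesssim n\gamma/\rho\le n^2\gamma$, by (ii), (4.2) and the definition of $J^j$. Expand $e^{-itx}$ about $x=1$ or $x=-1$ to order $d-1$. On $B$ the remainder is at most $(c_0N)^d/d!\le2^{-d}\le n^{-2}$. So the sum of these terms is within the bound (4.4) of $U$.

For the remaining terms, write $\alpha=\alpha^j$. Up to a negligible measure, their weights form the measure

$$\sum_{i\in\Gamma_0}\Psi(\alpha v_0(X_i^0))\,\delta_{X_i^0}+\sum_{i\in\Gamma_0\setminus K}(g_i^j-\bar g_i^j)\,\delta_{X_i^j}, \tag{4.5}$$

where $\delta_x$ is a unit mass at $x$. Indeed $v_0\ge c$ on $I^*$, so the indices in $K$ contribute a negligible measure by (4.2). Also, (3.5) gives $|\Psi(\alpha v_j)-\Psi(\alpha v_0)|\lesssim\gamma|v_j-v_0|$ on $I^*$, and $E\sum_i|v_j-v_0|(X_i^0)\le CM$.

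By (3.10) and (3.9), the second sum in (4.5) contributes a function of norm $\lesssim A^jr^{1/2}$. For the first sum, note that $z\mapsto\Psi(\alpha z)$ is analytic on $\operatorname{Re}z>0$, with modulus at most $\min\{2/(\alpha\operatorname{Re}z),\nu^{-1/2}\}$. Fix a closed disc in this half-plane whose interior contains $v_0(I^*)$. On the disc the modulus is $\lesssim\gamma$, in both Case I and Case II. The Taylor polynomial of degree $\lfloor(\log n)^2\rfloor$ about its center therefore has error at most $\gamma/n$ on $v_0(I^*)$. So the first sum gives an element of $U$, up to a negligible measure.

Since $\|q^j-A^jv_j\|_2\le A^j(Lr)^{1/2}$ and $\tilde v_0\in U$, we conclude that with high probability

$$\operatorname{dist}_{L_2(B)}(\tilde b_j,U)\lesssim L^{-5/2}\varepsilon+(Lr)^{1/2}\lesssim\varepsilon/L. \tag{4.6}$$

*Step* 4: *counting dimensions.* For some realization of the samples, $\dim U<c_1N$ and (4.6) holds for at least $N/2$ values of $j$. By (4.3), for each of these the projection of $\tilde b_j$ on $U$ has squared norm at least $2c_1\varepsilon^2$. These squared norms therefore sum to at least $c_1N\varepsilon^2$. But the $\tilde b_j$ are orthogonal in $L_2(\mathbb R)$ and have norms at most $\varepsilon$. By Bessel's inequality the sum is at most $\varepsilon^2\dim U$, a contradiction. □

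For an integer $\ell\ge1$ and $1\le p\le2$, let $W$ be the set of nonnegative $v$ in the Sobolev space of order $\ell$ over $L_p(\mathbb R)$ which vanish off $[-1,1]$ and satisfy $\|v\|_2=1$ and $\|v^{(\ell)}\|_p\le R$.

THEOREM 4.2. *Suppose that $W$ contains a function $v_0$, positive on $(-1,1)$, with $\|v_0^{(\ell)}\|_p<R$. Let $\beta=\ell+1/2-1/p$. Then, for large $n$ and with constants depending on $\ell,p,R$,*

$$c(\log n)^{-a}n^{-2\beta/(2\beta+1)}\le\inf_{\mu\in\mathcal M}\sup_{v\in W}R_n(\mu,v)\le Cn^{-2\beta/(2\beta+1)}.$$

*The upper bound is attained by $m(t)=1+(ht)^{2\ell}$ with $h=n^{-1/(2\beta+1)}$.*

PROOF. For the lower bound, take $\psi$ smooth, $N=\lceil1/h\rceil$ and $\eta=\eta_0N^{1/p-\ell}$. If the constant $\eta_0>0$ is small, every $v_j$ belongs to $W$. Both $\varepsilon^2$ and $N/n$ are of order $h^{2\beta}$, and Theorem 4.1 applies.

For the upper bound we construct a smooth majorant of $v$. Let $\varphi$ be a smooth function supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\ell-1$. Let $\chi\ge1_{[-1,1]}$ be smooth with compact support. Write $\varphi_h=h^{-1}\varphi(\cdot/h)$, and define $\chi_h$ likewise. Taylor's formula gives

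$$|v*\varphi_h-v|\le C_1h^\ell\chi_h*|v^{(\ell)}|.$$

Thus $w=v*\varphi_h+C_1h^\ell\chi_h*|v^{(\ell)}|$ satisfies $w\ge v$. By Young's inequality,

$$\|w-v\|_2+h^\ell\|w^{(\ell)}\|_2\le Ch^\beta.$$

Put $u_n=n^{-1/2}q$ and $\hat w=n^{-1}\sum\kappa(\cdot-X_i)/w(X_i)$. As in Lemma 3.1 of Klonias (1984),

$$\langle\hat w-u_n,u_n-w\rangle_\kappa=\frac1n\sum\frac{(u_n-w)^2}{u_nw}(X_i)\ge0,$$

so $\|u_n-w\|_\kappa\le\|\hat w-w\|_\kappa$. Set $f/w=0$ where $f=0$. Using $m\ge1$ and separating variance and bias, we get

$$E\|u_n-w\|_2^2\le\frac{\kappa(0)}n\int\frac f{w^2}+2\|f/w-w\|_2^2+2h^{2\ell}\|w^{(\ell)}\|_2^2.$$

Here $\kappa(0)\le C/h$, $\int f/w^2\le2$ and $|f/w-w|\le2(w-v)$. The right side is therefore $O(h^{2\beta})$. Finally, $\|u-v\|_2\le2\|u_n-v\|_2$. □

REMARK 4.1. The $L_2$ entropy of $W$ at radius $\delta$ is $O(\delta^{-1/\ell})$ (Birman and Solomjak, 1967), so some estimator has risk $O(n^{-2\ell/(2\ell+1)})$ on $W$ (Birgé, 1983). For every $p<2$, the whole class $\mathcal M$ thus misses the minimax rate by a power of $n$. For $p=1$ and $\ell=1,2$ its best exponents are $1/2$ and $3/4$, against $2/3$ and $4/5$. These best exponents are already attained by the two penalties of Good and Gaskins.

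REMARK 4.2. The theorems do not cover a penalty selected from the data. If $\kappa$ changes sign, they bound the error of $u$, which may exceed that of $|u|$. We do not know whether the logarithmic factor can be removed.

**5. An example without translation invariance.** Problem (1.1) makes sense for any Hilbert norm with continuous point evaluations. One might expect Theorem 4.1 to hold for all such norms, as its analogue does for penalized least squares, where a quadratic penalty gives a linear estimator. The expectation is false, because the positivity constraints can be made to act as thresholds.

Take $\eta=1$ and $N=\lceil n^{1/2}\rceil$ in (1.3). Every $\mu\in\mathcal M$ then has maximum risk at least $c(\log n)^{-a}n^{-1/2}$ over $v_0,\dots,v_N$.

PROPOSITION 5.1. *For this family and all large $n$, there is a nonrandom finite dimensional Hilbert space of functions whose MPLE, defined by* (1.1) *and normalized in $L_2$, satisfies*

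$$\max_{0\le j\le N}E_{v_j}\|u-v_j\|_2^2\le Cn^{-21/40}.$$

PROOF. Put $Q=n^{1/40}$, and let $P_0$ be the law with density $v_0^2$. In the part of $I_j$ where $b_j\ge c$, choose disjoint intervals $I_j^1$ and $I_j^2$ with $nP_0(I_j^1)=Q^{19}$ and $nP_0(I_j^2)=Q$. Let $I_j^3$ be the rest of the cell. The first set will detect a peak, the second will supply a threshold, and the third will carry the estimated peak. Put

$$O=\bigcup_j I_j^3,\qquad\bar n=nP_0(O^c)\ge cn,\qquad \Delta_j=\frac{\int_{I_j^1}(v_0+b_j)^2}{\int_{I_j^1}v_0^2}-1\in[c,C].$$

Consider the functions

$$q=\begin{cases}\zeta v_0&\text{off }I,\\ \zeta v_0(1+Q^{-5}y_j)&\text{on }I_j^1,\\ \zeta v_0\{1+Q(z_j-y_j)\}&\text{on }I_j^2,\\ \zeta(v_0+z_jb_j/\Delta_j)&\text{on }I_j^3,\end{cases}$$

with penalty

$$\frac{\zeta^2}n\Big[\bar n+\sum_j\{Q^{14}(1+y_j)^2+Q^{13}z_j^2\}\Big].$$

In the coordinates $\zeta,\zeta y_j,\zeta z_j$, this defines a linear space with a positive definite quadratic form.

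First suppose that the observations in $O$ are omitted from the likelihood. Let $n_j,n_j',n_*$ be the counts in $I_j^1,I_j^2,O^c$, and set $\tau=\zeta^2/n$. The stationarity equations are

$$Q^{-19}n_j=\tau(1+y_j+z_j/Q)(1+Q^{-5}y_j), \tag{5.1}$$

$$Q^{-12}n_j'=\tau z_j\{1+Q(z_j-y_j)\}, \tag{5.2}$$

$$n_*=\tau\Big[\bar n+\sum_j\{Q^{14}(1+y_j)^2+Q^{13}z_j^2\}\Big]. \tag{5.3}$$

Let the true root be $v_l$, $0\le l\le N$, and put $b_0=0$. By binomial tail bounds, with probability at least $1-1/n$ we have, for all $j$,

$$Q^{-19}n_j=1+\Delta_j1\{j=l\}+O(Q^{-6}),\qquad1\le n_j'\le CQ,\qquad n_*/\bar n=1+O(Q^{-6}).$$

Work on this event. For fixed $\tau\in[1/2,2]$, equations (5.1) and (5.2) characterize the maximizer of a strictly concave function of $(y_j,z_j)$ on the region where $1+Q^{-5}y_j$ and $1+Q(z_j-y_j)$ are positive. This maximizer is continuous in $\tau$. Equation (5.2) gives $0<z_j\le\max(y_j,CQ^{-11})$, and then (5.1) gives $|y_j|\le C$. The sum in (5.3) is consequently $O(Q^{34})=O(nQ^{-6})$. By the intermediate value theorem, (5.3) has a solution $\tau=1+O(Q^{-6})$. Since the problem is concave in the linear coordinates, the resulting point with $\zeta>0$ is its maximizer.

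For $j\ne l$, (5.1) now gives $y_j=O(Q^{-6})$, and (5.2) gives $z_j=O(Q^{-11})$. For $j=l$, (5.1) gives $y_l=\Delta_l+O(Q^{-1})$, and hence $y_l-Q^{-1}<z_l\le y_l$.

Compare $q/\zeta$ with $v_0+b_l$. Summed over $j\ne l$, the squared $L_2$ errors on the sets $I_j^1,I_j^2,I_j^3$ are $O(Q^{-23})$, $O(Q^{-29})$ and $O(Q^{-22})$, respectively. The squared error is $O(Q^{-21})$ on $I_l^1\cup I_l^2$ and $O(Q^{-22})$ on $I_l^3$. After normalization, $\|u-v_l\|_2^2\le CQ^{-21}$. The loss never exceeds 4, so the risk is $O(n^{-21/40})$.

It remains to restore the observations in $O$. Partition $O$ into intervals of length at most $h$. Enlarge the space by adding a free constant $\xi$ to $q$ on each interval, at a penalty $\xi^2/\nu$. For a fixed sample of distinct points and small $h$, each interval holds at most one observation. Empty intervals receive $\xi=0$. An observation at which the original function equals $x$ contributes

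$$\max_{\xi>-x}\{2\log(x+\xi)-\xi^2/\nu\}=\log\nu-1+o(1)\quad\text{as }\nu\to\infty,$$

locally uniformly in $x$. By concavity, the original linear coordinates of the maximizer converge as $\nu\to\infty$ to those found above. For fixed $\nu$, they do not depend on $h$ once $h$ is small, and the added function tends to zero in $L_2$ with $h$. The loss is bounded and there are finitely many densities. Choosing first $\nu$ large and then $h$ small therefore changes each risk by at most $1/n$. □

## REFERENCES

AGAPIOU, S. and WANG, S. (2024). Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli* **30** 878–910.

BIRGÉ, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. verw. Gebiete* **65** 181–237.

BIRMAN, M. Š. and SOLOMJAK, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* **2** 295–317.

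DEMONTRICHER, G. F., TAPIA, R. A. and THOMPSON, J. R. (1975). Nonparametric maximum likelihood estimation of probability densities by penalty function methods. *Ann. Statist.* **3** 1329–1348.

DONOHO, D. L. and JOHNSTONE, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26** 879–921.

DONOHO, D. L., JOHNSTONE, I. M., KERKYACHARIAN, G. and PICARD, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.* **24** 508–539.

EGGERMONT, P. P. B. and LARICCIA, V. N. (1999). Optimal convergence rates for Good's nonparametric maximum likelihood density estimator. *Ann. Statist.* **27** 1600–1615.

EL KAROUI, N. (2010). The spectrum of kernel random matrices. *Ann. Statist.* **38** 1–50.

EL KAROUI, N., BEAN, D., BICKEL, P. J., LIM, C. and YU, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* **110** 14557–14562.

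GIORDANO, M., RAY, K. and SCHMIDT-HIEBER, J. (2022). On the inability of Gaussian process regression to optimally learn compositional functions. arXiv:2205.07764.

GOOD, I. J. and GASKINS, R. A. (1971). Nonparametric roughness penalties for probability densities. *Biometrika* **58** 255–277.

KAMATH, P., MONTASSER, O. and SREBRO, N. (2020). Approximate is good enough: probabilistic variants of dimensional and margin complexity. *Proc. 33rd Conference on Learning Theory*.

KLONIAS, V. K. (1984). On a class of nonparametric density and regression estimators. *Ann. Statist.* **12** 1263–1284.

KOZDOBA, M., PERETS, B. and MANNOR, S. (2023). Sobolev space regularised pre density models. arXiv:2307.13763.

NEMIROVSKII, A. S., POLYAK, B. T. and TSYBAKOV, A. B. (1985). Rate of convergence of nonparametric estimates of maximum-likelihood type. *Problems Inform. Transmission* **21** 258–272.

OLIVEIRA, R. I. (2010). Sums of random Hermitian matrices and an inequality by Rudelson. *Electron. Commun. Probab.* **15** 203–212.

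TALAGRAND, M. (1996). A new look at independence. *Ann. Probab.* **24** 1–34.
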